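# ASYMPTOTIC NORMALITY IN SUPERSMOOTH DECONVOLUTION: WHEN THE PHASE CONDITION CAN BE DROPPED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider the deconvolution kernel density estimator when the characteristic function of the error ε has modulus of order $(1+|t|)^{\beta_0}\exp(-|t|^\beta/\gamma)$ and the bandwidth is $h_n\sim(a\gamma\log n/2)^{-1/\beta}$. Fan (1991b) proved asymptotic normality for all $a>0$, provided the characteristic function is asymptotically real or asymptotically imaginary. For a class of band-limited kernels containing his, we show that this proviso can be dropped if ε is infinitely divisible, or if $E\exp|\varepsilon|^s<\infty$ for some $s>\beta/\max(\beta,2\beta-1)$. The Berry–Esseen bound is then $n^{-1/2+o(1)}$. If only $E|\varepsilon|^p<\infty$ is assumed, and the unknown density is bounded away from zero on some interval, normality holds for $a<(2p+1)/(p+1)$. Counterexamples, for polynomial and for sufficiently smooth kernel transforms respectively, show that neither threshold can be improved. The boundary cases are left open.

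KEY WORDS: Deconvolution, supersmooth error, Berry–Esseen bound, infinite divisibility, functions of exponential type.

Abbreviated title: Normality without a phase condition

AMS subject classification: Primary 62G07; secondary 60F05, 62G20.

## 1. INTRODUCTION

Let $Y_1,\dots,Y_n$ be independent copies of

$$Y=X+\varepsilon, \tag{1.1}$$

where $X$ has an unknown density $f_X$, and ε is independent of $X$ with a known, zero-free characteristic function $\phi$. Fix a point $x$ and an integer $l\ge0$, and write $T=1/h_n$. The usual kernel estimator of $f_X^{(l)}(x)$ (Carroll and Hall (1988), Stefanski and Carroll (1990)) is

$$\hat f_n^{(l)}(x)=\frac1n\sum_{j=1}^nZ_{nj},\qquad Z_{nj}=k(Y_j-x), \tag{1.2}$$

where, with $\phi_K$ the Fourier transform of the kernel,

$$k(y)=\frac1{2\pi}\int_{-T}^Te^{ity}w(t)\,dt,\qquad w(t)=(-it)^l\frac{\phi_K(t/T)}{\phi(t)}. \tag{1.3}$$

We study supersmooth errors, for which $|\phi|$ is of the order of

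$$\omega(t)=(1+|t|)^{\beta_0}\exp(-|t|^\beta/\gamma),\qquad \beta,\gamma>0.$$

The natural bandwidths are

$$h_n\sim(a\gamma\log n/2)^{-1/\beta},\qquad a>0. \tag{1.4}$$

Theorem 2.2 of Fan (1991b) gives asymptotic normality of (1.2) for every $a>0$. Besides the bound on $|\phi|$, it requires

$$\operatorname{Im}\phi(t)=o(\operatorname{Re}\phi(t))\quad\text{or}\quad\operatorname{Re}\phi(t)=o(\operatorname{Im}\phi(t)),\qquad t\to\infty. \tag{1.5}$$

This forces the phase of $\phi$ to converge. It excludes skewed stable laws, the Gumbel law, and the logarithmic chi-square law of stochastic volatility models.

Related limit theorems are due to Zhang (1990), Masry (1993) and Fan and Liu (1997). The most precise ones concern particular phases. Van Es and Uh (2005) obtain normality with an explicit variance, for all $h_n\to0$, when $\phi/\omega$ has a real limit, $\beta>1$ and $EY^2<\infty$. Van Es and Uh (2004) treat symmetric stable errors of index above $1/3$, and Zu (2015) studies logarithmic chi-square errors. We know of no earlier work deciding whether a condition on the phase is needed.

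The answer depends on the tails of ε. Put

$$\kappa_\beta=\max(\beta,2\beta-1),\qquad s_\beta=\beta/\kappa_\beta,\qquad a_p=\frac{2p+1}{p+1}.$$

Under Fan's bound on $|\phi|$ and a weaker form of his kernel condition, we prove the following.

i) Normality holds for all $a>0$ if the phase varies at speed $O(t^\kappa)$ for some $\kappa<\kappa_\beta$. This covers (1.5), infinitely divisible errors, and errors with $E\exp|\varepsilon|^s<\infty$ for some $s>s_\beta$.

ii) For an arbitrary phase, normality holds if $E|\varepsilon|^p<\infty$, $a<a_p$, and $f_X$ is bounded away from zero on some interval.

iii) For suitable kernels in the class, normality can fail beyond each of the thresholds $\kappa_\beta$, $s_\beta$ and $a_p$.

For example, when $|\phi|$ has Gaussian decay the critical tail exponent is $2/3$.

As Fan observed, the difficulty lies in bounding the variance from below. His argument, like that of van Es and Uh, evaluates $k$ on the real line. We evaluate it at complex points and return to the line by the Poisson inequality. This is the classical device behind Szegő's geometric mean bound (Grenander and Szegő (1958)). For ii) we combine it with a test function concentrated near the cut-off frequency, in the spirit of the minimax lower bounds of Fan (1991a) and Butucea and Tsybakov (2008).

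## 2. ASYMPTOTIC NORMALITY

**Assumption A:**

i) $c_1\omega(t)\le|\phi(t)|\le c_2\omega(t)$ for all real $t$, where $c_1,c_2>0$.

ii) $\phi_K$ is a bounded, real, even Borel function vanishing outside $[-1,1]$. For some $c_3,\delta_0>0$ and $\alpha\ge0$, $\phi_K(t)\ge c_3(1-t)^\alpha$ on $[1-\delta_0,1)$.

Both parts follow from Fan's Assumption $B_{m,l}$. Throughout, $T$ is large, and $c,C$ denote positive constants that do not depend on $n$ or $T$. Put

$$M=\exp(T^\beta/\gamma).$$

Then $T^C=M^{o(1)}$, and $M=n^{a/2+o(1)}$ under (1.4). From (1.3), Plancherel's identity and Fubini's theorem,

$$\|k\|_\infty+\|k\|_2\le T^CM,\qquad |EZ_{n1}|\le T^C. \tag{2.1}$$

Let $S_n^2=n^{-1}\sum_j(Z_{nj}-\hat f_n^{(l)}(x))^2$, and consider

$$W_n=\frac{\hat f_n^{(l)}(x)-E\hat f_n^{(l)}(x)}{\sqrt{\operatorname{var}\hat f_n^{(l)}(x)}},\qquad W_n^*=\sqrt n\,\frac{\hat f_n^{(l)}(x)-E\hat f_n^{(l)}(x)}{S_n}.$$

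Let $d_n$ be the larger of their Kolmogorov distances from $N(0,1)$. By the Berry–Esseen theorem and its version for Student's statistic (Bentkus and Götze (1996)),

$$d_n\le\frac{C\,E|Z_{n1}-EZ_{n1}|^3}{\sqrt n\,(\operatorname{var}Z_{n1})^{3/2}}\le\frac{T^CM}{\sqrt{n\operatorname{var}Z_{n1}}}. \tag{2.2}$$

**Case I (phase of moderate speed).** Let θ be a continuous argument of $\phi$, and let $\kappa\ge0$.

**Assumption $P_\kappa$:** There is $c_4>0$ such that, for all large $t$,

$$|\theta(u)-\theta(t)|\le\pi/3\quad\text{whenever}\quad t-c_4t^{-\kappa}\le u\le t. \tag{2.3}$$

This can often be verified without computing the phase.

**Lemma 2.1:** Suppose A i) holds.

i) Condition (1.5) implies $P_0$.

ii) If ε is infinitely divisible, then $P_{\beta/2}$ holds.

iii) If $E\exp|\varepsilon|^s<\infty$ for some $s>0$, then $\phi'(t)/\phi(t)=O(t^\kappa)$ as $t\to\infty$, with $\kappa=\max(\beta/s,\,3\beta/2-1)$. Hence $P_\kappa$ holds.

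The exponent is below $\kappa_\beta$ in i) and ii), and also in iii) when $s>s_\beta$.

**Theorem 2.1:** Suppose A and $P_\kappa$ hold with $\kappa<\kappa_\beta$, and let $X$ have any distribution. Put $\Delta=(T^\kappa\log^2T)^{s_\beta}$. For all sufficiently large $T$ and all $n\ge2$,

$$\operatorname{var}Z_{n1}\ge M^2e^{-C\Delta},\qquad d_n\le n^{-1/2}e^{C\Delta}. \tag{2.4}$$

In particular, under (1.4) with any $a>0$,

$$d_n\le n^{-1/2+o(1)},\qquad\operatorname{var}\hat f_n^{(l)}(x)=n^{a-1+o(1)}. \tag{2.5}$$

Thus (2.5) holds under A whenever ε is infinitely divisible or $E\exp|\varepsilon|^s<\infty$ for some $s>s_\beta$.

**Corollary 2.1:** Under the assumptions of Theorem 2.1 and (1.4), suppose that $f_X^{(l)}(x)$ exists and that the bias is $O(n^{(a-1)/2-\delta})$ for some $\delta>0$. Then

$$\sqrt n\,\frac{\hat f_n^{(l)}(x)-f_X^{(l)}(x)}{S_n}\xrightarrow{L}N(0,1).$$

**Remark 1:** The case $\kappa=0$ contains Fan's Theorem 2.2. By (2.1), the bias condition is automatic for $a>1$. This is the range of his Corollary 2.2, where the variance diverges. The condition can also hold when the variance tends to zero. For instance, it holds for $\phi_K=1_{[-1,1]}$ if $|Ee^{itX}|\le Ce^{-c_0|t|^\beta}$ and $1/(1+c_0\gamma)<a<1$.

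**Case II (arbitrary phase).** A moment condition now takes the place of $P_\kappa$.

**Theorem 2.2:** Suppose that A holds, that $E|\varepsilon|^p<\infty$ for some $p>0$, and that $f_X$ is bounded away from zero on some interval. Then

$$\operatorname{var}Z_{n1}\ge M^{2p/(2p+1)-o(1)},\qquad T\to\infty.$$

Under (1.4), therefore,

$$d_n\le n^{-(1-a/a_p)/2+o(1)},$$

and $W_n$ and $W_n^*$ are asymptotically $N(0,1)$ for every $a<a_p$.

The interval need not contain $x$, so every continuous density qualifies. The next result shows that the thresholds in both theorems are sharp.

**Theorem 2.3:** Fix ω, $l$, $x$, a kernel satisfying A ii), and bandwidths satisfying (1.4). Consider either of the following situations.

i) $p>0$, $a>a_p$, and $\phi_K\in C^r(\mathbb R)$ for an integer $r\ge(p+1)/2$.

ii) $0<s<s_\beta$, $a>3$, and $\phi_K$ is a polynomial on $[0,1]$.

Then there are an error law satisfying A i) and a density $f_X$ such that $W_n\to0$ in probability along a subsequence. The error satisfies $E|\varepsilon|^p<\infty$ in i) and $E\exp|\varepsilon|^s<\infty$ in ii). The density $f_X$ is positive at $x$ and has bounded derivatives of all orders.

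**Remark 2:** Given $\kappa>\kappa_\beta$, take $s=\beta/\kappa$ in ii). By Lemma 2.1 the resulting error satisfies $P_\kappa$, so $\kappa_\beta$ is sharp too. The transform $(1-t^{2m+2})_+^{m+3}$ meets all of Fan's kernel conditions and is covered by ii). Hence his theorem becomes false if (1.5) is simply deleted.

**Remark 3:** We do not decide the boundary cases $\kappa=\kappa_\beta$, $s=s_\beta$ and $a=a_p$, or the range $2\le a\le3$ when $s<s_\beta$. Also, (2.5) gives only the exponent of the variance. In their narrower settings van Es and Uh obtain its constant as well, and allow more bandwidths.

## 3. PROOFS

Write $\mathcal Fg(t)=\int e^{ity}g(y)\,dy$. For $\eta>0$ let $\Pi_\eta(y)=\eta/\{\pi(\eta^2+y^2)\}$ and

$$H_\eta(y)=e^{-\eta T}k(y-i\eta)=\frac1{2\pi}\int_{-T}^Te^{ity-\eta(T-t)}w(t)\,dt.$$

The entire function $e^{-iTz}k(z)$ is bounded in the lower half-plane. The Poisson inequality for such functions (Boas (1954), Chapter 6) gives

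$$\log|H_\eta(y)|\le\int\Pi_\eta(y-u)\log|k(u)|\,du. \tag{3.1}$$

**Proof of Lemma 2.1:**

i) The distance from $\theta(t)$ to $(\pi/2)\mathbb Z$ tends to zero. Being continuous, θ converges.

ii) Let $\nu$ be the Lévy measure. Then $\theta=\theta_1+\theta_2$, where $\theta_2(t)=\int_{|u|>1}\sin(tu)\,\nu(du)$ is uniformly continuous and

$$\theta_1'(t)=\text{const}-\int_{|u|\le1}u(1-\cos tu)\,\nu(du).$$

Now $\int(1-\cos tu)^2\nu(du)\le-2\log|\phi(t)|=O(t^\beta)$. The Cauchy–Schwarz inequality gives $\theta_1'(t)=O(t^{\beta/2})$, and (2.3) follows for small $c_4$.

iii) Put $\lambda=\beta t^{\beta-1}/\gamma$, $N=\lceil2t^\beta/\gamma\rceil$ and $d=c't^{\beta-\kappa}$, where $c'$ is a small constant. Consider $F(u)=e^{\lambda u}\phi(t+u)$ on $[-d,d]$. Since $d\le t^{1-\beta/2}$, we have $(t+u)^\beta=t^\beta+\gamma\lambda u+O(1)$ there, and so $|F|\le C\omega(t)$.

The moment assumption gives $E|\varepsilon|^N\le(CN^{1/s})^N$. Hence

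$$|F^{(N)}|\le e^{\lambda d}E(\lambda+|\varepsilon|)^N\le(Ct^\kappa)^N.$$

Let $Q$ be the Taylor polynomial of $F$ at $0$ of degree $N-1$. For small $c'$,

$$|F-Q|\le(Ct^\kappa d/N)^N\le e^{-N}\le\omega(t)\quad\text{on }[-d,d].$$

Bernstein's inequality for polynomials now yields

$$|\phi'(t)+\lambda\phi(t)|=|Q'(0)|\le(N/d)\max_{[-d,d]}|Q|\le Ct^\kappa\omega(t).$$

As $\lambda=O(t^\kappa)$, the assertion follows. ∎

The proof of Theorem 2.1 starts from a single complex value of $k$.

**Lemma 3.1:** Suppose A holds and (2.3) holds at $t=T$. There are constants $A,C$ such that, if $T$ is large and $\eta=AT^\kappa\log T$,

$$\|k\|_\infty\ge|H_\eta(0)|\ge T^{-C}M.$$

For fixed ω, $l$ and $\phi_K$, the constants and the required size of $T$ depend only on $c_1,c_2,c_4,\kappa$.

**Proof of Lemma 3.1:**

The first inequality follows from (3.1). For the second, let $I=[T-c_4T^{-\kappa},T]$. On $I$ the argument of $w$ stays within $\pi/3$ of a fixed angle, so

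$$\Big|\int_Ie^{-\eta(T-t)}w(t)\,dt\Big|\ge\frac12\int_Ie^{-\eta(T-t)}|w(t)|\,dt\ge T^{-C_1}M.$$

To see the last bound, keep only $T-t\le T^{-\kappa-\beta}$. There $\eta(T-t)\le1$ and $|w(t)|\ge T^{-C}M(T-t)^\alpha$. In particular $C_1$ does not depend on $A$. The integral over $[-T,T]\setminus I$ is at most $T^{C_2-c_4A}M$, which is negligible for large $A$. ∎

**Proof of Theorem 2.1:**

Let $B=T^CM\ge\|k\|_\infty$, and take η from Lemma 3.1. By (3.1),

$$\int\Pi_\eta\log(B/|k|)\le C\log T.$$

The integrand is nonnegative, and $\Pi_\eta\ge1/(2\pi\eta)$ on $[-\eta,\eta]$. For every set $\Omega\subset[-\eta,\eta]$ of positive measure $|\Omega|$, Jensen's inequality therefore gives

$$\int_\Omega k^2\ge|\Omega|\,B^2\exp\Big(-\frac{C\eta\log T}{|\Omega|}\Big). \tag{3.2}$$

Let $g$ be the density of $Y-x$. Since $|\mathcal Fg|\le c_2\omega$, it is continuous. Fix $y_0$ with $g(y_0)>0$.

If $\beta\le1$, take for Ω a fixed interval on which $g\ge g(y_0)/2$. Then (3.2) gives $EZ_{n1}^2\ge M^2e^{-C\Delta}$.

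If $\beta>1$, Fourier inversion shows that $g$ is entire, with $|g(z)|\le C\exp(C|z|^b)$ and $b=\beta/(\beta-1)$. We use the minimum modulus theorem (Levin (1964), Chapter I, Theorem 11). It states that if $F$ is analytic in $|z|\le2eR$ and $F(0)=1$, then

$$\log|F(z)|\ge-C\log\max_{|\zeta|=2eR}|F(\zeta)|$$

in $|z|\le R$, outside discs whose radii sum to at most $R/2$. Here $C$ is absolute.

Apply this to $g(y_0+z)/g(y_0)$ with $R=(\eta\log T)^{1/(b+1)}$, noting that $R=o(\eta)$. We obtain $\Omega\subset[y_0-R,y_0+R]$ with $|\Omega|\ge R$ and $g\ge\exp(-CR^b)$ on Ω. Since $b/(b+1)=s_\beta$, (3.2) gives

$$EZ_{n1}^2\ge M^2\exp\{-CR^b-C\eta(\log T)/R\}\ge M^2e^{-C\Delta}.$$

In both cases $\Delta=o(T^\beta)$, because $\kappa<\kappa_\beta$. So $(EZ_{n1})^2$ is negligible by (2.1). Also $\Delta\ge\log T$, because $s_\beta>1/2$. Now (2.4) follows from (2.2). Under (1.4) we have $\Delta=o(\log n)$, which with (2.1) gives (2.5). ∎

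**Proof of Corollary 2.1:**

Put $\sigma^2=\operatorname{var}Z_{n1}$. The variance of $(Z_{n1}-EZ_{n1})^2/\sigma^2$ is at most $4\|k\|_\infty^2/\sigma^2=n^{o(1)}$. By Chebyshev's inequality, $S_n/\sigma\to1$ in probability. By (2.5), the bias is $o(\sigma/\sqrt n)$. ∎

**Proof of Theorem 2.2:**

Let $g$ again be the density of $Y-x$. Put

$$\tau=EZ_{n1}^2/M^2>0,\qquad D=\max(1,T^{\beta-1/2}),\qquad U=\Pi_D*\log(1+g/\tau).$$

By (3.1) and Jensen's inequality, $|H_D|^2e^U\le\Pi_D*\{k^2(1+g/\tau)\}$. Integrating,

$$\int|H_D|^2e^U\le\|k\|_2^2+M^2\le T^CM^2. \tag{3.3}$$

*Step 1: a test function.* Put $\lambda=\beta T^{\beta-1}/\gamma$ and $\ell^2=T^{\beta-3/2}$. Define ψ by

$$\mathcal F\psi(t)=\exp\{\lambda(t-T)-\ell^2(t-T)^2/2\},$$

and let $q=\psi*f_\varepsilon$, where $f_\varepsilon$ is the error density.

For all real $u$ we have $|u|^\beta\ge1+\beta(u-1)-C(u-1)^2$. Taking $u=t/T$ and using $T^{\beta-2}=o(\ell^2)$, we get

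$$\mathcal F\psi(t)\,e^{-|t|^\beta/\gamma}\le M^{-1}e^{-\ell^2(t-T)^2/4}.$$

Also, $|\psi|$ is the $N(0,\ell^2)$ density multiplied by $\exp(\lambda^2/2\ell^2)=M^{o(1)}$. Let $f_\ell$ be the convolution of $f_\varepsilon$ with this normal density. Then

$$\|q\|_2^2\le T^CM^{-2},\qquad|q|\le M^{o(1)}f_\ell. \tag{3.4}$$

In the pairing of $H_D$ with $q$, the factor $\phi$ cancels:

$$\Big|\int H_D\,q\Big|=\frac1{2\pi}\Big|\int_{-T}^Te^{-D(T-t)}t^l\phi_K(t/T)\mathcal F\psi(t)\,dt\Big|\ge T^{-C}. \tag{3.5}$$

Indeed, the integrand is nonnegative near $T$, on an interval of length $cT$. The part $T-t\le T^{-\beta}$ contributes at least $T^{-C}$ by A ii). Outside that interval the contribution is $O(T^Ce^{-cT})$, since $\mathcal F\psi\le1$ for $t\le T$.

By (3.3), (3.5) and the Cauchy–Schwarz inequality, $\int|q|^2e^{-U}\ge T^{-C}M^{-2}$. Let $\Omega=\{y:U(y)\le A\log T\}$. If the constant $A$ is large, (3.4) shows that the complement of Ω contributes at most half of this lower bound. Hence

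$$\int_\Omega f_\ell^2\ge M^{-2-o(1)}. \tag{3.6}$$

*Step 2: $f_\ell$ is small on Ω.* The density of $X-x$ is at least $c$ on some interval $[u_0-2\delta,u_0+2\delta]$. Thus, for every $v$,

$$g(u)\ge c\,P(|\varepsilon-v|\le\delta)\quad\text{when }|u-v-u_0|\le\delta.$$

If $y\in\Omega$ and $|v-y|\le D$, it follows that

$$A\log T\ge U(y)\ge\frac cD\log\{1+c\,P(|\varepsilon-v|\le\delta)/\tau\}.$$

Cover $[y-D,y+D]$ by $O(D)$ intervals $[v-\delta,v+\delta]$. Since $D\log T=o(T^\beta)$, we get $P(|\varepsilon-y|\le D)\le\tau M^{o(1)}$, uniformly in $y\in\Omega$. Moreover $D^2/\ell^2\ge T^{\beta+1/2}$. Therefore, on Ω,

$$f_\ell(y)\le\ell^{-1}\{P(|\varepsilon-y|\le D)+e^{-D^2/2\ell^2}\}\le\tau_1,\qquad\tau_1=(\tau+M^{-2})M^{o(1)}.$$

*Step 3: the moment condition.* By Markov's inequality, for every $R>0$,

$$\int_\Omega f_\ell^2\le2R\tau_1^2+T^C\tau_1R^{-p}.$$

With $R=\tau_1^{-1/(p+1)}$, the right side is at most $T^C\tau_1^{a_p}$. By (3.6), $\tau+M^{-2}\ge M^{-2/a_p-o(1)}$. As $a_p>1$, the term $M^{-2}$ may be dropped. Thus

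$$EZ_{n1}^2\ge M^{2-2/a_p-o(1)}=M^{2p/(2p+1)-o(1)},$$

and (2.1) and (2.2) finish the proof. ∎

Both parts of Theorem 2.3 rest on the following criterion.

**Lemma 3.2:** Assume A and (1.4). Suppose there are $\delta>0$, $n_j\to\infty$ and $L_j\to\infty$ such that, for $n=n_j$,

$$\sup_{|u|\le L_j}Ek(u+\varepsilon)^2<n^{-1-\delta}\|k\|_\infty^2. \tag{3.7}$$

Then there is a density $f_X$ as in Theorem 2.3 for which $W_n\to0$ in probability along a subsequence.

**Proof of Lemma 3.2:**

Let ξ have a smooth density that is supported in $[-1,1]$ and positive at $0$. Write $B=\|k\|_\infty$. By Bernstein's inequality $\|k'\|_\infty\le TB$, so $|k|\ge B/2$ on an interval of length $1/T$. The density of $\xi+\varepsilon$ is bounded below on a fixed interval. Hence, for $n=n_j$, there is $u_j$ with

$$Ek(u_j+\xi+\varepsilon)^2\ge cB^2/T.$$

Put $u_0=0$. Pass to a subsequence with $n_1\ge2$, $n_{j+1}\ge2n_j$ and $L_j\ge1+\max_{i<j}|u_i|$. Let $J$ be an independent index with $P(J=j)=n_j^{-1-\delta/2}$ for $j\ge1$, and with the remaining positive mass at $0$. Set $X=x+\xi+u_J$. Its density has the required properties.

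For $n=n_j$, split $Z_{n1}=Z'+Z''$, where $Z'=Z_{n1}1_{\{J<j\}}$. Then

$$EZ'^2\le n^{-1-\delta}B^2,\qquad P(Z''\ne0)\le2n^{-1-\delta/2},\qquad EZ_{n1}^2\ge cn^{-1-\delta/2}B^2/T.$$

These bounds imply $(EZ_{n1})^2=o(EZ_{n1}^2)$, so $\sqrt{n\operatorname{var}Z_{n1}}\ge Bn^{-\delta/4-o(1)}$.

With probability tending to one, all $n$ copies of $Z''$ vanish. Also $n|EZ''|\le2Bn^{-\delta/2}$, and the centred sum of the copies of $Z'$ is $O_P(Bn^{-\delta/2})$. Hence $W_{n_j}\to0$ in probability. ∎

**Proof of Theorem 2.3 i):**

Choose $p'>p$ so close to $p$ that $\rho=2/(2p'+1)$ satisfies $a\rho(p+1)>2$. Put $\Lambda(t)=\exp(\rho t^\beta/\gamma)$. Let $\vartheta$ be smooth and odd, with $\vartheta=0$ on $[-1,1]$ and $\vartheta'=\Lambda$ on $[2,\infty)$. Changing ω on $[-1,1]$, we may take it smooth, even and positive.

Choose $n_j$ so that $T_j=1/h_{n_j}$ satisfies $T_{j+1}\ge2T_j\ge20$. Let $\chi\not\equiv0$ be smooth and supported in $[-2,-1]$, with $0\le\chi\le1/2$. For $t\ge0$ define

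$$z(t)=\sum_j\chi(t-T_j)e^{i\Lambda(T_j)t},\qquad\phi_1(t)=\frac{\omega(t)}{e^{-i\vartheta(t)}+z(t)},\qquad\phi_1(-t)=\overline{\phi_1(t)}.$$

Then $|\phi_1|\asymp\omega$, and $F=\mathcal F^{-1}\phi_1$ is real.

Take a smooth partition of unity $\zeta(t-m)$, $m\in\mathbb Z$, with ζ even and supported in $[-1,1]$. Inserting it in the Fourier integrals gives $F=\sum F_m$ and $k=\sum k_m$. For bounded $m$, $F_m$ is a Schwartz function and $k_m$ is bounded uniformly in $T$. Negative indices follow by conjugation, so we consider large positive $m$.

Write $\Lambda_m=\Lambda(m)$. On $[m-1,m+1]$, both Λ and $\Lambda'$ are $\Lambda_m^{1+o(1)}$, and $\omega=\Lambda_m^{-1/\rho+o(1)}$. Each differentiation of Λ, ω or $1/\omega$ costs at most a power of $m$. At most one term of $z$ is present there, and for it $T_j\ge m$ and $\Lambda(T_j)=\Lambda_m^{1+o(1)}$.

*Step 1: the error law.* Expand $\phi_1=\omega\sum_{\nu\ge0}(-z)^\nu e^{i(\nu+1)\vartheta}$. The ν-th term of $F_m$ is an oscillatory integral whose phase has second derivative at least $\Lambda_m^{1-o(1)}$. Its amplitude has total variation at most $(\nu+1)2^{-\nu}\Lambda_m^{-1/\rho+o(1)}$. Van der Corput's second derivative estimate (Stein (1993), Chapter VIII) gives

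$$\|F_m\|_\infty\le\Lambda_m^{-1/\rho-1/2+o(1)}=\Lambda_m^{-p'-1+o(1)}.$$

Integration by parts also gives $|F_m(y)|\le C_N(\Lambda_m/|y|)^N$ for every $N$. Use the second bound when $\Lambda_m<|y|^{1-\delta}$ and the first otherwise. With δ small and $N$ large, we obtain

$$|F(y)|\le C(1+|y|)^{-p''-1},\qquad p''=(p+p')/2.$$

Let $G$ be the convolution of $(1+y^2)^{-(p''+1)/2}$ with $\{\sin(y/N)/y\}^N$, where $N>p''+1$ is even. Then $G\asymp(1+|y|)^{-p''-1}$. Its transform vanishes outside $[-1,1]$. It is also nonnegative, since the first factor is a mixture of centred Gaussian functions.

For large $A$, normalize $F+AG$ to a probability density $f_\varepsilon$. This density has a finite $p$-th moment. Since $\phi_1>0$ on $[-1,1]$, its characteristic function satisfies A i). Outside $[-1,1]$ it is a constant multiple of $\phi_1$.

*Step 2: the left side of (3.7).* Only $m\le T+1$ matters, and $\|k_m\|_2\le T^C\Lambda_m^{1/\rho+o(1)}$. The integral defining $k_m(y)$ has a term with phase $ty-\vartheta(t)$, and possibly one with phase $t(y+\Lambda(T_j))$. For $|y|\le\Lambda(m-1)/2$, both phases have derivative at least $\Lambda(t)/2$ in modulus. Integrating by parts $r$ times gives, for these $y$,

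$$|k_m(y)|\le T^C\Lambda_m^{1/\rho-r+o(1)}.$$

Use the $L^2$ bound for the other $y$. Since $2r\ge p+1$,

$$\int|k_m(y)|^2(1+|y|)^{-p-1}dy\le T^C\Lambda_m^{2/\rho-p-1+o(1)}.$$

The exponent $2/\rho-p-1$ is positive, and $\Lambda(T)=M^\rho$. Also $f_\varepsilon(y-u)\le T^C(1+|y|)^{-p-1}$ for $|u|\le T$. Minkowski's inequality therefore gives

$$\sup_{|u|\le T}Ek(u+\varepsilon)^2\le M^{2-\rho(p+1)+o(1)}.$$

*Step 3: the right side of (3.7).* Let $T=T_j$, and define ψ by $\mathcal F\psi(t)=\chi(t-T)e^{-i\Lambda(T)t}$. Then $\|\psi\|_1$ is a constant, and $|\int k\psi|$ is a constant multiple of

$$\Big|\int\frac{t^l\phi_K(t/T)}{\omega(t)}\chi(t-T)\big\{\chi(t-T)+e^{-i\vartheta(t)-i\Lambda(T)t}\big\}\,dt\Big|.$$

The first term is at least $M^{1-o(1)}$ by A ii). The second is at most $M^{1-\rho+o(1)}$, by one integration by parts. So $\|k\|_\infty\ge M^{1-o(1)}$.

Since $a\rho(p+1)/2>1$, (3.7) holds for large $j$, and Lemma 3.2 applies. ∎

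Part ii) needs two more lemmas. Since $s<s_\beta\le1$, we can fix $\nu>\max(1,\beta)$ with

$$s(\beta+\nu-1)<\beta. \tag{3.8}$$

Put $b=\nu/(\nu-1)$. Call a function *light* if its modulus is at most $C\exp(-c|y|^b)$ for some $c,C$. Convolutions of light functions are light. Let $\mathcal C$ be the class of light probability densities that satisfy A i) for some $c_1,c_2$. The first lemma is a construction of the type used by Gelfand and Shilov (1968).

**Lemma 3.3:** The class $\mathcal C$ is not empty. There is an even light density ψ, continuous and positive at $0$, whose characteristic function satisfies $0<\Psi(t)\le Ce^{-c|t|^\nu}$.

**Proof of Lemma 3.3:**

For each $\mu>1$ we first find an even entire function $\Phi_\mu$, positive on $\mathbb R$, such that for some integer $m\ge0$ and all real $t,v$,

$$\Phi_\mu(t)\asymp(1+|t|)^{-2m}e^{-|t|^\mu/\gamma},\qquad|\Phi_\mu(t+iv)|\le Ce^{-c|t|^\mu+C|v|^\mu}. \tag{3.9}$$

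For $\mu=2$ take a Gaussian function. Otherwise choose an integer $m\in(\mu/2,\mu)$, put $\rho=\mu/(2m)\in(1/2,1)$, and let $P(z)=\prod_{j\ge1}(1+zj^{-1/\rho})$. Uniformly for $|z|\ge1$ and $|\arg z|\le\pi-\delta$,

$$\log P(z)=\frac{\pi z^\rho}{\sin\pi\rho}-\frac12\log z+O(1).$$

This classical formula follows from the trapezoidal rule on $[1,\infty)$, applied to $u\mapsto\log(1+zu^{-1/\rho})$. That function has second derivative $O(u^{-2})$ and integral $\pi z^\rho/\sin\pi\rho$ over $(0,\infty)$. Its value at $1$ and its integral over $(0,1)$ are both $\log z+O(1)$.

Choose $\vartheta\in(\pi/(2\rho),\pi)$, so that $\cos\rho\vartheta<0$. Set

$$\Phi_\mu(z)=P(c_0e^{i\vartheta}z^{2m})\,P(c_0e^{-i\vartheta}z^{2m}).$$

A suitable $c_0>0$ gives the first part of (3.9). The formula for $\log P$ also gives decay $e^{-c|z|^\mu}$ in a double sector around $\mathbb R$. Elsewhere $|P(z)|\le P(|z|)$ gives growth at most $Ce^{C|z|^\mu}$. This proves the second part.

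Now let $\Phi_*=\Phi_\beta$ if $\beta>1$ and $\Phi_*=1$ otherwise. The function $\omega_1=\omega/\Phi_*$ satisfies $\omega_1(t-u)\le C\omega_1(t)e^{C|u|}$. Hence $\Phi=\Phi_*\cdot(\omega_1*\Phi_\nu)$ is even and entire, $\Phi\asymp\omega$ on $\mathbb R$, and

$$\int|\Phi(t+iv)|\,dt\le Ce^{C|v|^\nu}.$$

Shifting the contour and optimizing over $v$ shows that $F=\mathcal F^{-1}\Phi$ is light. So is $\mathcal F^{-1}\Phi_\nu$. Take ψ proportional to $(\mathcal F^{-1}\Phi_\nu)^2$, so that Ψ is proportional to $\Phi_\nu*\Phi_\nu$.

Finally let $G(y)=\exp(-c|y|^b)$ with $c$ small. For large $A$, the function $F+A\,\psi*G*G$ is nonnegative and light. Its transform is $\Phi+A\Psi(\mathcal FG)^2\asymp\omega$. After normalization it belongs to $\mathcal C$. ∎

**Lemma 3.4:** Let $\phi_K$ be as in Theorem 2.3 ii), and let $f\in\mathcal C$ have characteristic function $\phi$. For large $T$ there is $f_T\in\mathcal C$, with characteristic function $\phi_T$, such that the following hold as $T\to\infty$.

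i) $|\phi_T/\phi|\to1$ uniformly on $\mathbb R$, and $\int e^{|y|^s}|f_T-f|\,dy\to0$.

ii) If ε has density $f_T$, $k$ is formed with $\phi_T$, and $L=T^{\nu-1}$, then

$$\sup_{|u|\le L}Ek(u+\varepsilon)^2\le M^{4/3+o(1)},\qquad\|k\|_\infty\ge M^{1-o(1)}.$$

**Proof of Lemma 3.4:**

We multiply $\phi$ by an almost unimodular function chosen to annihilate many moments. The idea is related to the theorem of Hobby and Rice (1965) and its smooth version by Lazarev and Lieb (2013). The iteration in Step 2 is of the kind introduced by Graves (1950).

*Step 1: a space of test functions.* Let $t_0=(2/3)^{1/\beta}T$ and $I=[t_0,T]$. Divide $I$ into equal pieces of length $\ell\asymp T^\beta/L=o(T)$, and put $N=\lceil T^\beta\log T\rceil$. Let $V\subset L^1(\mathbb R)$ consist of the functions $Q\omega/\phi$, where $Q$ vanishes off $I$ and is a complex polynomial of degree less than $N$ on each piece.

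On each piece, the $L^1$ Markov inequality (Hille, Szegő and Tamarkin (1937)) states that $\int|Q'|\le CN^2\ell^{-1}\int|Q|$. The same bound follows for $\max|Q|$. On $I$ we have $|\omega/\phi|\asymp1$, and $(\omega/\phi)'=O(T^{\kappa_\beta})$ by Lemma 2.1 iii) with exponent $1$. Thus the total variation on $\mathbb R$ satisfies

$$\operatorname{TV}(g)\le R_0\|g\|_1\quad(g\in V),\qquad R_0=CT^{\beta+\nu-1}\log^2T. \tag{3.10}$$

Put $\delta=1/\log T$, $R=R_0/\delta$ and $R_1=R/\delta$. Let $\varrho$ be the probability density proportional to $\{\sin(R_1t/4)/t\}^4\Psi(t)$. It is even, and

$$\int|t|\varrho(t)\,dt\le\frac C{R_1},\qquad\varrho(t)\le CR_1e^{-c|t|^\nu},\qquad|\mathcal F\varrho(y)|\le Ce^{-c(|y|-R_1)_+^b}. \tag{3.11}$$

The last bound holds because $\mathcal F\varrho$ is the convolution of ψ with a uniformly bounded function supported in $[-R_1,R_1]$.

*Step 2: the multiplier.* Let $J$ be the smallest interval containing $I$ with endpoints in $(2\pi/R)\mathbb Z$. Set $u_0(t)=e^{iRt}$ on $J$ and $u_0=1$ elsewhere. This function is unimodular and $R$-Lipschitz, so $\|\varrho*u_0-u_0\|_\infty\le C\delta$.

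For $u$ near $u_0$ in $L^\infty$, write $v=\varrho*u$. Let $\mathcal N(u)$ be the norm of the functional $g\mapsto\int g/v$ on $V$. By (3.10), $|\int ge^{-iRt}dt|\le\delta\|g\|_1$. Hence $\mathcal N(u_0)\le C_1\delta$.

Suppose $\|u-u_0\|_\infty\le2C_1\delta$ and $\mathcal N(u)\le C_1\delta$. By the Hahn–Banach theorem there is a function $z$ supported in $I$ with $\|z\|_\infty\le\mathcal N(u)$ and $\int gz=\int g/v$ for all $g\in V$. Put $u^+=u+u_0^2z$ and $v^+=\varrho*u^+$. Both $v$ and $v^+$ equal $u_0+O(\delta)$. By the Lipschitz property of $u_0$ and (3.11), uniformly on $\mathbb R$,

$$\frac1{v^+}=\frac1v-\frac{\varrho*(u_0^2z)}{vv^+}=\frac1v-\varrho*z+O(\delta\mathcal N(u)).$$

For $g\in V$, (3.10) and (3.11) give

$$\Big|\int g\,(\varrho*z-z)\Big|\le\|\varrho*g-g\|_1\|z\|_\infty\le C\delta^2\mathcal N(u)\|g\|_1.$$

Therefore $\mathcal N(u^+)\le C\delta\mathcal N(u)\le\mathcal N(u)/2$.

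Starting from $u_0$, the iterates stay within $2C_1\delta$ of $u_0$ and converge uniformly. Their limit $u$ equals $1$ off $J$, and $v=\varrho*u$ satisfies

$$\|v-u_0\|_\infty\le C\delta,\qquad\int g/v=0\quad(g\in V). \tag{3.12}$$

*Step 3: restoring positivity.* Put $v^*(t)=v(t)+\overline{v(-t)}-1$. Then $F=\mathcal F^{-1}\{\phi(v^*-1)\}$ is real.

We have $v-1=\varrho*(u-1)$. By (3.11), $|v-1|\le M^{-1}$ for $t\le(1-\delta)t_0$, and $|v-1|\le e^{-cT^\nu}$ for $t\le0$. The integral of ω over $[(1-\delta)t_0,\infty)$ is $M^{-2/3+o(1)}$. It follows that $\|F\|_\infty\le M^{-2/3+o(1)}$.

On the other hand, $F$ is the convolution of $f$ with a function bounded in modulus by $CT|\mathcal F\varrho|$. Hence

$$|F(y)|\le CT\exp\{-c(|y|-R_1)_+^b\}.$$

Now $L^b=T^\nu$ and $L+1\le R_1$. Use the first bound for $|y|\le R_1+L$ and the second otherwise. We get $|F(y)|\le G(y')$ whenever $|y-y'|\le1$, where

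$$G(y)=\tau\exp\{-c(|y|-2R_1)_+^b\},\qquad\tau=M^{-2/3+o(1)}.$$

Thus $|F|\le A\,\psi*G$ for a constant $A$. Define

$$f_T=c_T(f+F+A\,\psi*G),\qquad\phi_T=c_T(\phi v^*+A\Psi\,\mathcal FG),$$

where $c_T$ is the normalizing constant. This is a light probability density.

We have $\|G\|_1=M^{-2/3+o(1)}$, so $c_T\to1$. Since $\Psi\le C|\phi|$ and $|v^*|\to1$ uniformly, $|\phi_T/\phi|\to1$ uniformly. By (3.8), $R_1^s=o(T^\beta)$, and so

$$\int e^{|y|^s}(\psi*G)(y)\,dy\le C\tau R_1e^{(2R_1)^s}\to0.$$

This proves i), and $f_T\in\mathcal C$.

*Step 4: the function $k$.* On $I$,

$$\phi_T=c_T\phi v\,\{1+O(e^{-cT^\nu})\}. \tag{3.13}$$

The frequencies $|t|\le t_0$ contribute at most $T^CM^{2/3}$ to $k(y)$. By (3.13), the contribution of $I$ is

$$\frac1{2\pi c_T}\int_I\Gamma_y\,\frac{\omega}{\phi v}\,dt+o(1),\qquad\Gamma_y(t)=\frac{e^{ity}(-it)^l\phi_K(t/T)}{\omega(t)}.$$

The contribution of $-I$ is its conjugate.

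Let $|y|\le2L$. Then $\Gamma_y$ extends analytically to the disc of radius $\ell$ about the midpoint of each piece. It is bounded there by $e^{CT^\beta}$, because $L\ell\asymp T^\beta$. On the piece, it differs from its Taylor polynomial of degree $N-1$ by at most $2^{1-N}e^{CT^\beta}\le1$. By (3.12), these polynomials contribute nothing. Consequently

$$|k(y)|\le T^CM^{2/3}\quad\text{for }|y|\le2L.$$

Under $f_T$,

$$P(|\varepsilon|>L)\le Ce^{-cT^\nu}+C\|G\|_1\le M^{-2/3+o(1)}.$$

Together with $\|k\|_\infty\le T^CM$, these two bounds give the first inequality in ii).

On $[T-1/R_1,T]$ the arguments of $\phi$ and $u_0$ vary by $o(1)$. By (3.12) and (3.13), so does that of $\phi_T$. Lemma 3.1 applies with $\kappa=\beta+\nu$ and $c_4=1$, and by i) its constants do not depend on $T$. This gives the second inequality. ∎

**Proof of Theorem 2.3 ii):**

Fix $0<\delta<a/3-1$ and $f_0\in\mathcal C$. Obtain $f_j$ from $f_{j-1}$ by Lemma 3.4 with $T=T_j=1/h_{n_j}$, and put $L_j=T_j^{\nu-1}$. Since $M^{-2/3}=n^{-a/3+o(1)}$, the density $f_j$ satisfies (3.7) at $n_j$ once $n_j$ is large.

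For fixed $n_j$, both sides of (3.7) are $L^1$-continuous functions of the error density at $f_j$. The strict inequality therefore persists on a closed $L^1$ ball about $f_j$, of some radius $r_j\in(0,1]$. Put $r_0=1$. By Lemma 3.4 i), we can choose the $n_j$ successively so large that also

$$\sup_t\big|\log|\mathcal Ff_j(t)/\mathcal Ff_{j-1}(t)|\big|\le2^{-j},\qquad\int e^{|y|^s}|f_j-f_{j-1}|\,dy\le2^{-j}\min_{i<j}r_i.$$

Then $f_j$ converges to a density $f_\varepsilon$ that satisfies A i) and $E\exp|\varepsilon|^s<\infty$. It lies in every one of the balls, so (3.7) holds for all $j$. Lemma 3.2 completes the proof. ∎
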